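\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}\numberwithin{defn}{section}
\newtheorem{lemma}{Lemma}

\title{Combining Two Classifiers Trained on the Same Sample\\ Is Polynomially Harder than Hold-out Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The better of two fixed classifiers can be selected from $n$ examples with an excess error of order $n^{-1/2}$. We ask whether this rate survives when the classifiers are trained on those same examples, and show that it does not. There are two learning algorithms for which every method of combination has an excess error of at least $n^{-1/3}$ up to a logarithmic factor, even for halfspaces with Gaussian inputs and a known rate of label noise. The same bound holds for two denoisers on a binary symmetric channel. For algorithms of mean square stability $\gamma\leq n^{-1/3}$, we show that the optimal rate is $n^{-1/2}+\gamma$ up to a logarithmic factor, so that leave-one-out cross validation is nearly minimax. Without stability our upper bound is $n^{-1/4}$, and the exact exponent remains open. The lower bounds come from two partial integrations in a rank-one regression model near its critical point.
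\end{abstract}

\section{Introduction}

Let $P$ be a probability distribution on $\R^{d}\times\{-1,1\}$. Let the training sample $D=\{(X_{i},Y_{i});i=1,\dots,n\}$ and the test example $(X,Y)$ be drawn independently from $P$. A \emph{learner} is a measurable function $A(D,x)\in[-1,1]$, symmetric in the examples, which predicts $1$ with probability $(1+A(D,x))/2$ and $-1$ otherwise. Its generalization error is
\[
G(A,P)=\frac{1}{2}\bigl(1-E[Y A(D,X)]\bigr).
\]
Two learners $A_{1},A_{2}$ are given, and we look for a learner $A$ whose excess error
\[
R(A,P)=G(A,P)-\min\{G(A_{1},P),G(A_{2},P)\}
\]
is small for every $P$. The learner $A$ may use complete knowledge of the functions $A_{1},A_{2}$ and unlimited computation. It need not output either of their predictions.

If $A_{1}$ and $A_{2}$ do not depend on $D$, the optimal rate is $n^{-1/2}$ \cite{DGL}. Splitting the sample reduces the general case to this one, but it changes the benchmark, because the competitors are then trained on fewer examples. Bellec \cite{Bellec} asked, for Gaussian regression, whether dependence between the candidates and the sample raises the price of combining them. Following \cite{LB,DS}, he proved that it does not for affine estimators. Dalalyan and Salmon \cite[Section 3.3]{DS} left more general estimators as an open problem, and upper bounds for Lipschitz estimators were given in \cite{BZ}. For the zero-one loss, the closest work is that of Ordentlich \cite{Ord}. He proved that two arbitrary denoisers for a binary symmetric channel can be combined with vanishing excess loss. To our knowledge, no lower bound beyond $n^{-1/2}$ has been published for his problem or for two learners with noisy labels.

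In this paper we prove that the price is larger than $n^{-1/2}$ by a power of $n$ in both problems. We also determine it, up to logarithms, for sufficiently stable learners. Stability has long been used to bound the errors of particular estimates, such as cross validation and the training error \cite{RW,KR,FV,BKZ,Bayle}. Limits on tests which treat the learners as black boxes were studied in \cite{LuoBarber}. Our lower bounds apply to all procedures.

The method is taken from Watanabe's analysis of singular regression \cite{Wat}. He integrates by parts once in the Gaussian noise and once in a parameter variable \cite[Lemmas 4 and 9]{Wat}, and thereby relates posterior moments without a normal approximation of the posterior. We apply this pair of operations to a model whose dimension grows with $n$. The resulting identity shows that a model can predict labels with an advantage of about $n^{-1/3}$ while the sample carries only $O(\log n)$ nats of evidence that the model is better than coin tossing.

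\vskip3mm\noindent
{\bf Example} Let $x$ be an $m\times m$ matrix and $w\in\R^{m}$. The regression model $r(x,w)=w^{\top}xw$ is singular at $w=0$. Our hard distributions have the label $\sgn r(x,w)$, flipped with a fixed probability, where $|w|=1$ and $m$ is proportional to $n$. We place the ratio $n/m$ slightly below the phase transition of spiked random matrices \cite{BBP}. The scale $m^{-1/3}$ at this transition is known in random matrix theory \cite{BaoWang}. The second moment method below the transition appears in \cite{MRZ}, and related equations for overlaps were obtained by the cavity method in \cite{EKJ}. We prove all the estimates that we need.

\section{Main Results}

\noindent
{\bf Basic Assumptions}.\\
(A1) A number $0<p<1/2$ is fixed. The true distribution belongs to the set ${\mathcal P}$ of all $P$ such that $p\leq P(Y=1|X)\leq 1-p$ almost surely.\\
(A2) The candidates $A_{1},A_{2}$ are defined for samples of sizes $n$ and $n-1$.
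\vskip3mm\noindent
The role of (A1) is explained at the end of Section \ref{sec:mix}. Assumption (A2) is needed only for stability. Constants $c,C>0$ depend only on $p$ and may change from line to line. All statements are for sample sizes larger than a number depending only on $p$. The results of this section are proved in Section \ref{sec:proof}.

\begin{defn}
Let $D_{-i}$ be $D$ without its $i$th example. A learner $A$ is $\gamma$-stable at $P$ if
\[
E[(A(D,X)-A(D_{-n},X))^{2}]\leq\gamma^{2}.
\]
The price of combining two learners is
\[
\Delta_{n}=\sup_{d}\sup_{A_{1},A_{2}}\inf_{A}\sup_{P\in{\mathcal P}}R(A,P).
\]
The price $\Delta_{n}(\gamma)$ is obtained by restricting the last supremum to those $P$ at which both candidates are $\gamma$-stable.
\end{defn}

Two upper bounds set the scale. The first is a form of the known second moment bounds for stable algorithms \cite{FV,Bayle}.

\begin{lemma}\label{lem:loo}
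Selection by leave-one-out cross validation gives $\Delta_{n}(\gamma)\leq n^{-1/2}+3\gamma$.
\end{lemma}

\begin{lemma}\label{lem:upper}
The inequality $\Delta_{n}\leq 2p^{-1/2}n^{-1/4}$ holds.
\end{lemma}

The contribution of this paper lies in the lower bounds.

\begin{theorem}\label{th:main}
Under the basic assumptions,
\[
\Delta_{n}\geq c\,n^{-1/3}(\log n)^{-5/3}.
\]
This remains true if $X$ is known to be standard Gaussian in dimension $O(n^{4})$, and $Y$ is known to be the sign of a linear function of $X$, flipped independently with probability $p$.
\end{theorem}

\begin{theorem}\label{th:stable}
Under the basic assumptions, for every $0\leq\gamma\leq n^{-1/3}$,
\[
c\Bigl(\frac{1}{\sqrt{n}}+\frac{\gamma}{(\log n)^{4}}\Bigr)\leq\Delta_{n}(\gamma)\leq\frac{1}{\sqrt{n}}+3\gamma .
\]
\end{theorem}

Hence, up to logarithms, stability of order $n^{-1/2}$ is exactly the level of stability that guarantees the hold-out rate. Theorem \ref{th:stable} also limits every information criterion. Suppose that a statistic estimates the error of each trained classifier, conditional on $D$, with mean absolute deviation at most $\delta$. Choosing the smaller estimate has excess error at most $2\delta$. In the stated range, therefore, no estimate improves on the worst-case accuracy of cross validation by more than a logarithmic factor.

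Lastly we consider the problem of \cite{Ord}. A word $z\in\{-1,1\}^{N}$ is observed after each symbol has been flipped independently with probability $p$. For a denoiser $\delta$, let $H(\delta,z)$ be the expected fraction of wrongly reconstructed symbols.

\begin{theorem}\label{th:bsc}
There are two deterministic denoisers $\delta_{1},\delta_{2}$ such that every denoiser $\delta$, randomized or not, satisfies
\[
\max_{z}\Bigl\{H(\delta,z)-\min_{j=1,2}H(\delta_{j},z)\Bigr\}\geq c\,N^{-1/3}(\log N)^{-5/3}.
\]
\end{theorem}

\section{Preparation of Proof}

Put $\rho=1-2p$ and $a=2\rho^{2}/\pi$. Until the end of Section \ref{sec:mix}, the integer $m$ and the number $\epsilon$ satisfy
\begin{equation}\label{eq:window}
\Bigl(\frac{\log m}{m}\Bigr)^{1/3}\leq\epsilon\leq\frac14,\qquad
(1-2\epsilon)m\leq 2an\leq(1-\epsilon)m .
\end{equation}
In particular $2an\leq m\leq4an$ and $\epsilon m\geq m^{2/3}$. All estimates are uniform in $\epsilon$. We define
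\[
t=\frac{640\log m}{\epsilon m},\qquad\mbox{so that}\qquad \frac1m\leq t\leq 640\,\epsilon^{2}.
\]
Let $W$ be the unit sphere of $\R^{m}$ and $dw$ its uniform probability measure. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. Thus $\langle ww^{\top},w'w'^{\top}\rangle=(w\cdot w')^{2}$. We use Sheppard's formula: if two jointly Gaussian standard variables have correlation $u$, the product of their signs has mean $(2/\pi)\arcsin u$. We also use
\begin{equation}\label{eq:arcsin}
u\leq\arcsin u\leq\min\{\pi u/2,\,-\log(1-u)\}\qquad(0\leq u<1).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $q=w\cdot w'$. Then
\[
\iint(1-q^{2})^{-an}\,dw\,dw'\leq\sqrt{m},\qquad
\iint_{q^{2}>t}(1-q^{2})^{-an}\,dw\,dw'\leq m^{-159}.
\]
\end{lemma}
\begin{proof}
The density of $q$ on $[-1,1]$ is $c_{m}(1-q^{2})^{(m-3)/2}$, where
\[
c_{m}=\frac{\Gamma(m/2)}{\sqrt{\pi}\,\Gamma((m-1)/2)}\leq\frac{\sqrt m}{2}.
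\]
By (\ref{eq:window}), $(m-3)/2-an\geq\epsilon m/4$. The product of the density and the integrand is therefore at most $c_{m}\exp(-\epsilon mq^{2}/4)$. This is at most $c_{m}$ everywhere, and at most $c_{m}m^{-160}$ if $q^{2}>t$.
\end{proof}

\section{Rank-one Regression}

Let $w_{0}$ be uniform on $W$, and let $Z$ be an independent $m\times m$ matrix of independent standard Gaussian variables. For $s>0$, consider the observation
\[
T=\sqrt{s}\,w_{0}w_{0}^{\top}+Z.
\]
Since $\|ww^{\top}\|=1$, the posterior expectation and the posterior mean are
\[
E_{w}[F(w)]=\frac{\int F(w)\exp(\sqrt{s}\,w^{\top}Tw)\,dw}{\int\exp(\sqrt{s}\,w^{\top}Tw)\,dw},
\qquad B(T)=E_{w}[ww^{\top}].
\]
Let $w_{1},w_{2}$ be drawn independently from the posterior, and put $q_{ij}=w_{i}\cdot w_{j}$. Given $T$, the vectors $w_{0},w_{1},w_{2}$ are independent and identically distributed. Hence $q_{01},q_{02},q_{12}$ have the same law.

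\begin{lemma}\label{lem:state}
For every $s>0$,
\[
1=(m-2s)E[q_{01}^{2}]+2sE\bigl[q_{01}q_{02}q_{12}+q_{01}^{4}-q_{01}^{2}q_{12}^{2}\bigr].
\]
\end{lemma}
\begin{proof}
First we integrate by parts in the parameter. Put $q=w\cdot w_{0}$ and $u(w)=q(w_{0}-qw)$. This tangent vector field is the spherical gradient of $q^{2}/2$, and its divergence is $1-mq^{2}$. The exponent of the posterior is $sq^{2}+\sqrt{s}\langle Z,ww^{\top}\rangle$. Its derivative along $u$ is
\[
2sq^{2}(1-q^{2})+\sqrt{s}\,\langle Z,F(w)\rangle,\qquad F(w)=u(w)w^{\top}+wu(w)^{\top}.
\]
The sphere has no boundary, so the divergence theorem gives
\begin{equation}\label{eq:virial}
E_{w}[1-mq^{2}+2sq^{2}(1-q^{2})]+\sqrt{s}\,\langle Z,E_{w}[F(w)]\rangle=0.
\end{equation}
Next we integrate by parts in $Z$, with $w_{0}$ fixed. The function $E_{w}[F(w)]$ is bounded and has bounded derivatives. Its derivative in $Z_{kl}$ is $\sqrt{s}$ times the posterior covariance of $F(w)$ and $(ww^{\top})_{kl}$. Therefore
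\[
E\bigl[\langle Z,E_{w}[F(w)]\rangle\bigr]
=\sqrt{s}\,E\bigl[\langle F(w_{1}),w_{1}w_{1}^{\top}-w_{2}w_{2}^{\top}\rangle\bigr].
\]
Here $\langle F(w_{1}),w_{1}w_{1}^{\top}\rangle=0$ because $u$ is tangent, and
\[
\langle F(w_{1}),w_{2}w_{2}^{\top}\rangle=2q_{01}(q_{02}-q_{01}q_{12})q_{12}.
\]
Taking the expectation of (\ref{eq:virial}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:post}
Assume $(1-3\epsilon)m\leq2s\leq2an$. Then
\[
E[\langle B(T),w_{0}w_{0}^{\top}\rangle]\geq\frac{c}{\epsilon m},\qquad
\Pr(\|B(T)\|^{2}>2t)\leq m^{-78}.
\]
\end{lemma}
\begin{proof}
Let $E_{0}$ be the expectation when $T$ is a standard Gaussian matrix. Put $\Lambda_{w}=\exp(\sqrt{s}\,w^{\top}Tw-s/2)$ and $\Lambda=\int\Lambda_{w}dw$. Then $\Lambda$ is the density of the actual law of $T$ with respect to the standard Gaussian law, and
\[
E_{0}[\Lambda_{w}\Lambda_{w'}]=e^{s(w\cdot w')^{2}}\leq(1-(w\cdot w')^{2})^{-an}.
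\]
For $\delta>0$ we have $\Pr(\Lambda<\delta)=E_{0}[\Lambda 1_{\{\Lambda<\delta\}}]\leq\delta$. By Lemma \ref{lem:tail},
\begin{align*}
\Pr(q_{12}^{2}>t)&\leq\delta+E_{0}\Bigl[\frac{1_{\{\Lambda\geq\delta\}}}{\Lambda}\iint_{(w\cdot w')^{2}>t}\Lambda_{w}\Lambda_{w'}\,dw\,dw'\Bigr]\\
&\leq\delta+m^{-159}/\delta .
\end{align*}
The choice $\delta=m^{-159/2}$ shows that $\Pr(q_{12}^{2}>t)\leq m^{-79}$. Since
\[
\|B(T)\|^{2}=E[q_{12}^{2}|T]\leq t+\Pr(q_{12}^{2}>t|T),
\]
Markov's inequality and $t\geq1/m$ give the second claim.

By H\"older's inequality, $E|q_{01}q_{02}q_{12}|\leq E|q_{01}|^{3}$. Also $q_{01}^{4}\leq|q_{01}|^{3}$. Thus Lemma \ref{lem:state} gives
\[
1\leq3\epsilon m\,E[q_{01}^{2}]+2m\,E|q_{01}|^{3}
\leq(3\epsilon+2\sqrt{t})\,m\,E[q_{01}^{2}]+2m^{-78}.
\]
The first claim follows from $t\leq640\epsilon^{2}$ and $E[q_{01}^{2}]=E[\langle B(T),w_{0}w_{0}^{\top}\rangle]$.
\end{proof}

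The last step requires $\sqrt{t}=O(\epsilon)$, which is the origin of the exponent $1/3$. We now pass from regression to classification.

\begin{lemma}\label{lem:adv}
Let $w_{0}$ be uniform on $W$. Let the inputs be standard Gaussian $m\times m$ matrices, and let the label of $x$ be $\sgn(w_{0}^{\top}xw_{0})$, flipped independently with probability $p$. There is a learner $A$ such that, on average over $w_{0}$,
\[
E[YA(D,X)]\geq c\,(\epsilon m\log m)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Put $V=w_{0}w_{0}^{\top}$. The components of the inputs orthogonal to $V$ are independent of the labels and of the components along $V$. Hence
\[
T_{*}=\frac{1}{\sqrt n}\sum_{i=1}^{n}Y_{i}X_{i}=\xi V+Z^{\perp},
\]
where, given $w_{0}$, the matrix $Z^{\perp}$ is standard Gaussian on the orthogonal complement of $V$ and is independent of $\xi$. The law of $\xi$ does not depend on $w_{0}$. Put $r=4\sqrt{\log m}$. By Lemma \ref{lem:xi} in the Appendix, $\xi$ has a density bounded by $\sqrt n$, and
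\[
\Pr(|\xi-\sqrt{an}|>r)\leq2m^{-2}.
\]
Define $s$ by $\sqrt{s}=\sqrt{an}-2r$. Since $r\sqrt{m}=o(\epsilon m)$, Lemma \ref{lem:post} applies. Let $\xi'$ be an independent Gaussian variable of mean $\sqrt{s}$ and variance one. We can realize its observation as $T=\xi'V+Z^{\perp}$.

The function $y\mapsto\langle B(yV+Z^{\perp}),V\rangle$ takes values in $[0,1]$. It is nondecreasing, because its derivative is $\sqrt{s}$ times the posterior variance of $(w\cdot w_{0})^{2}$. As $\Pr(\xi<\xi')\leq3m^{-2}$,
\begin{equation}\label{eq:mean}
E[\langle B(T_{*}),V\rangle]\geq\frac{c}{\epsilon m}-3m^{-2}.
\end{equation}
On the interval $|y-\sqrt{an}|\leq r$, the density of $\xi$ is at most $\sqrt{2\pi n}\,e^{9r^{2}/2}=\sqrt{2\pi n}\,m^{72}$ times that of $\xi'$. Consequently
\begin{equation}\label{eq:norm}
\Pr(\|B(T_{*})\|^{2}>2t)\leq2m^{-2}+\sqrt{2\pi n}\,m^{-6}\leq3m^{-2}.
\end{equation}
The matrix $B(T_{*})$ has trace one, so it is not zero. Let $A(D,x)=\sgn\langle B(T_{*}),x\rangle$. By Sheppard's formula, (\ref{eq:arcsin}), (\ref{eq:mean}) and (\ref{eq:norm}),
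\[
E[YA(D,X)]=\frac{2\rho}{\pi}E\Bigl[\arcsin\frac{\langle B(T_{*}),V\rangle}{\|B(T_{*})\|}\Bigr]
\geq\frac{2\rho}{\pi\sqrt{2t}}\Bigl(\frac{c}{\epsilon m}-6m^{-2}\Bigr).
\]
The definition of $t$ completes the proof.
\end{proof}

\section{Mixture of Models}\label{sec:mix}

Let $b=\lceil2\log_{2}m\rceil$ and $M=2^{b}$. From now on an input $x=(x^{(1)},\dots,x^{(M)})$ consists of $M$ independent standard Gaussian $m\times m$ matrices, which we call blocks. Its dimension is $O(n^{4})$. For $\theta=(j,w)\in\{1,\dots,M\}\times W$, define $P_{\theta}\in{\mathcal P}$ by
\[
P_{\theta}(Y=y|x)=\frac{1+yf_{\theta}(x)}{2},\qquad f_{\theta}(x)=\rho\,\sgn(w^{\top}x^{(j)}w).
\]
Let $Q$ be the distribution with the same inputs and with labels given by independent fair coins. The likelihood ratio of a sample is $L_{\theta}(D)=\prod_{i}(1+Y_{i}f_{\theta}(X_{i}))$. For $\theta'=(j',w')$ and $q=w\cdot w'$, put
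\[
\kappa(\theta,\theta')=E[f_{\theta}(X)f_{\theta'}(X)]=1_{\{j=j'\}}\,a\arcsin(q^{2}).
\]
By (\ref{eq:arcsin}), for samples of any size $k\leq n$,
\begin{equation}\label{eq:kernel}
0\leq\kappa\leq q^{2},\qquad E_{Q}[L_{\theta}L_{\theta'}]=(1+\kappa)^{k}\leq(1-q^{2})^{-an}.
\end{equation}

\begin{defn}
For a nonempty set $S$ of blocks, let $\pi_{S}$ be the uniform distribution on $S\times W$, and put
\[
L_{S}(D)=\int L_{\theta}(D)\,\pi_{S}(d\theta),\qquad
F_{S}(D,x)=\int f_{\theta}(x)L_{\theta}(D)\,\pi_{S}(d\theta).
\]
For $|S|=2^{l}$ and samples of size $n$, put $U_{l}=E_{Q}|F_{S}(D,X)|$.
\end{defn}

The value $U_{l}$ does not depend on the choice of $S$. For every learner $A$,
\begin{equation}\label{eq:bayes}
\int G(A,P_{\theta})\,\pi_{S}(d\theta)=\frac{1-E_{Q}[F_{S}A]}{2}\geq\frac{1-U_{l}}{2},
\end{equation}
with equality for $A=\sgn F_{S}$.

\begin{lemma}\label{lem:gap}
There is $c_{1}>0$ such that $U_{0}-U_{b}\geq c_{1}(\epsilon m\log m)^{-1/2}$.
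\end{lemma}
\begin{proof}
Lemma \ref{lem:adv} and (\ref{eq:bayes}) give $U_{0}\geq c(\epsilon m\log m)^{-1/2}$. Let $S$ consist of all blocks. Two independent parameters have $j=j'$ with probability $1/M$, and otherwise $\kappa=0$. By (\ref{eq:kernel}) and Lemma \ref{lem:tail},
\[
U_{b}^{2}\leq E_{Q}[F_{S}^{2}]=\iint\kappa(1+\kappa)^{n}\,d\pi_{S}\,d\pi_{S}\leq\frac{\sqrt m}{M}\leq m^{-3/2}.
\]
Hence $U_{b}\leq U_{0}/2$ for large $n$.
\end{proof}

Let $\chi(u)=\max\{-1,\min\{1,u\}\}$. For samples of sizes $n$ and $n-1$, we define the learner $A_{S}$ by
\[
\tau=\frac{c_{1}}{4b\sqrt{\epsilon m\log m}},\qquad
h_{S}=\frac{F_{S}}{1+L_{S}},\qquad A_{S}=\chi(h_{S}/\tau).
\]

\begin{lemma}\label{lem:two}
There are sets $S_{1},S_{2}$ such that, for the candidates $A_{S_{1}},A_{S_{2}}$, every learner $A$ satisfies
\[
\sup_{\theta}R(A,P_{\theta})\geq\tau\geq c\,(\epsilon n)^{-1/2}(\log n)^{-3/2}.
\]
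\end{lemma}
\begin{proof}
By Lemma \ref{lem:gap}, some $0\leq l<b$ satisfies $U_{l}-U_{l+1}\geq4\tau$. Take disjoint sets $S_{1},S_{2}$ of size $2^{l}$. Since $u\chi(u/\tau)\geq|u|-\tau$ and $E_{Q}[1+L_{S_{k}}]=2$,
\[
E_{Q}[F_{S_{k}}A_{S_{k}}]\geq U_{l}-2\tau\qquad(k=1,2).
\]
Under $\pi_{S_{1}\cup S_{2}}=(\pi_{S_{1}}+\pi_{S_{2}})/2$, the average of $\min_{k}G(A_{S_{k}},P_{\theta})$ is therefore at most $(1-U_{l}+2\tau)/2$. By (\ref{eq:bayes}), the average of $G(A,P_{\theta})$ is at least $(1-U_{l+1})/2$. The difference is at least $\tau$.
\end{proof}

\begin{lemma}\label{lem:stab}
There is $C_{1}>0$ such that every $A_{S}$ is $\gamma$-stable at every $P_{\theta}$, with
\[
\gamma=C_{1}(\epsilon n)^{-1/2}(\log n)^{5/2}.
\]
\end{lemma}
\begin{proof}
Put $K=(h_{S}(D,X)-h_{S}(D_{-n},X))^{2}$. It depends only on the labels and the blocks in $S$. If the block of $\theta$ is outside $S$, these variables have the same law under $P_{\theta}$ and $Q$, so $E_{\theta}[K]=E_{Q}[K]$.

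Next, permute the blocks in $S$, or conjugate a block by an orthogonal matrix, in all inputs simultaneously. These maps preserve $K$ and the Gaussian law, and they act transitively on $S\times W$. Thus $E_{\theta}[K]$ is constant on $S\times W$ and equals its average $E_{Q}[L_{S}(D)K]$. In both cases,
\begin{equation}\label{eq:both}
E_{\theta}[K]\leq E_{Q}[(1+L_{S}(D))K].
\end{equation}

Write $L^{-}=L_{S}(D_{-n})$ and $h(x)=h_{S}(D_{-n},x)$. The measure
\[
\mu(d\theta)=\frac{L_{\theta}(D_{-n})\,\pi_{S}(d\theta)}{1+L^{-}}
\]
has mass at most one, and $h(x)=\int f_{\theta}(x)\,d\mu$. Put $J(x,x')=\int f_{\theta}(x)f_{\theta}(x')\,d\mu$. Inserting the last factor of the likelihood gives
\begin{align*}
1+L_{S}(D)&=(1+L^{-})(1+Y_{n}h(X_{n})),\\
h_{S}(D,X)-h(X)&=\frac{Y_{n}\{J(X,X_{n})-h(X)h(X_{n})\}}{1+Y_{n}h(X_{n})}.
\end{align*}
The denominator is at least $1-\rho=2p$. Given $D_{-n}$, the second moments of $J(X,X_{n})$ and $h(X)h(X_{n})$ are $\iint\kappa^{2}d\mu\,d\mu$ and $(\iint\kappa\,d\mu\,d\mu)^{2}$. The latter is at most the former. Hence the right side of (\ref{eq:both}) is at most
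\[
\frac{2}{p}E_{Q}\Bigl[(1+L^{-})\iint\kappa^{2}\,d\mu\,d\mu\Bigr]
\leq\frac{2}{p}\Bigl(2t^{2}+\iint_{\kappa>t}(1+\kappa)^{n-1}d\pi_{S}\,d\pi_{S}\Bigr)\leq\frac{6t^{2}}{p}.
\]
Here we split the integral at $\kappa=t$, and used (\ref{eq:kernel}) and Lemma \ref{lem:tail}. Since $\chi$ is $1$-Lipschitz, $A_{S}$ is stable with parameter $\sqrt{6/p}\;t/\tau$, which has the stated order.
\end{proof}

Without label noise the price does not tend to zero, which is why we assume (A1). To see this, let each block be uniform on $\{-1,1\}^{n}$ and let $f_{\theta}$ run over the nonconstant parities of a block. Then $\kappa=1_{\{\theta=\theta'\}}$, so $U_{b}^{2}\leq2/M$. On the other hand $U_{0}>1/4$, because a random $n\times n$ matrix over the field of two elements is invertible with probability greater than $1/4$. The argument of Lemma \ref{lem:two} with $b=7$ and the candidates $\sgn F_{S_{k}}$ then gives a constant lower bound.

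\section{Proof of Main Theorems}\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:loo}}
\begin{proof}
For a $\gamma$-stable candidate $A$, put
\[
g=E[YA(D,X)|D],\qquad \hat g=\frac1n\sum_{i=1}^{n}Y_{i}A(D_{-i},X_{i}).
\]
Let $E_{i}$ integrate out the $i$th example. These operators are commuting orthogonal projections in $L^{2}$. Put $g_{i}=E_{i}[Y_{i}A(D_{-i},X_{i})]$ and $e_{i}=Y_{i}A(D_{-i},X_{i})-g_{i}$. Then $\|g_{i}-g\|_{2}\leq\gamma$ and $\|e_{i}\|_{2}\leq1$. For $i\neq j$,
\[
\|(1-E_{j})e_{i}\|_{2}\leq\|(1-E_{j})A(D_{-i},X)\|_{2}\leq\|A(D_{-i},X)-A(D_{-j},X)\|_{2}\leq2\gamma .
\]
As $E_{i}e_{i}=E_{j}e_{j}=0$, we have
\[
E[e_{i}e_{j}]=E[(e_{i}-E_{j}e_{i})(e_{j}-E_{i}e_{j})]\leq4\gamma^{2}.
\]
Therefore $\|\hat g-g\|_{2}\leq n^{-1/2}+3\gamma$. The excess error of choosing the candidate with the larger $\hat g$ is at most half the sum of $E|\hat g-g|$ over the two candidates.
\end{proof}

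\subsection{Proof of Lemma \ref{lem:upper}}
\begin{proof}
We combine a random perturbation of the labels, in the spirit of \cite{Ord}, with projected online gradient descent \cite{Zin}. Give the test example the index $0$. For a label vector $y=(y_{0},\dots,y_{n})$, let $y^{i}$ be $y$ with $y_{i}$ replaced by $1$. Let $A_{k,i}(y)$ be the prediction of $A_{k}$ at $X_{i}$ when it is trained on the other $n$ inputs with the labels $y$. Put
\[
g_{i}(y)=\tfrac12\,y_{i}\{A_{1,i}(y)-A_{2,i}(y)\},\qquad\alpha=n^{-1/4}.
\]
With $\Pi$ the projection onto $[0,1]$, define $v(y;\emptyset)=1/2$ and
\[
v(y;i_{1},\dots,i_{k})=\Pi\bigl(v(y^{i_{1}};i_{2},\dots,i_{k})+\alpha g_{i_{1}}(y)\bigr).
\]
Let $\mathbf{Y}$ be the actual label vector. Choose $k$ uniformly from $1,\dots,\lceil\sqrt n\rceil$, and distinct indices $i_{2},\dots,i_{k}$ uniformly from $1,\dots,n$. Put $v=v(\mathbf{Y}^{0};i_{2},\dots,i_{k})$, which does not use the test label. The combined learner is the average of $vA_{1}+(1-v)A_{2}$ over these choices.

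Let $v^{*}=1$ if $G(A_{1},P)\leq G(A_{2},P)$, and $v^{*}=0$ otherwise. By exchangeability, the excess error for a given $k$ is
\[
R_{k}=E\bigl[\{v^{*}-v(\mathbf{Y}^{i_{1}};i_{2},\dots,i_{k})\}\,g_{i_{1}}(\mathbf{Y})\bigr],
\]
where now $i_{1},\dots,i_{k}$ are distinct and uniform in $0,\dots,n$. Put $\phi_{k}=E[(v(\mathbf{Y};i_{1},\dots,i_{k})-v^{*})^{2}]$. Since $\Pi$ is a contraction,
\[
\phi_{k}\leq E[(v(\mathbf{Y}^{i_{1}};i_{2},\dots,i_{k})-v^{*})^{2}]-2\alpha R_{k}+\alpha^{2}.
\]
Condition on all inputs and on $i_{2},\dots,i_{k}$. Then $i_{1}$ is uniform on a set $I$ with $|I|\geq n/2$. The law of $\mathbf{Y}^{i_{1}}$ has the density
\[
\frac{1}{|I|}\sum_{i\in I}\frac{1_{\{y_{i}=1\}}}{P(Y_{i}=1|X_{i})}
\]
with respect to the law of $\mathbf{Y}$. By (A1) its variance is at most $2/(pn)$. Thus
\[
2\alpha R_{k}\leq\phi_{k-1}-\phi_{k}+\sqrt{2/(pn)}+\alpha^{2}.
\]
Averaging over $k$ and using $\phi_{0}=1/4$ proves the lemma.
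\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
Take $\epsilon=C((\log n)/n)^{1/3}$ with a sufficiently large $C$, and $m=\lceil2an/(1-\epsilon)\rceil$. Then (\ref{eq:window}) holds. Lemma \ref{lem:two} gives the lower bound $c\,n^{-1/3}(\log n)^{-5/3}$. Every $P_{\theta}$ has the form described in the theorem, because $w^{\top}x^{(j)}w$ is linear in $x$.
\end{proof}

\subsection{Proof of Theorem \ref{th:stable}}
\begin{proof}
The upper bound is Lemma \ref{lem:loo}. For the term $n^{-1/2}$, take the $0$-stable candidates $A_{1}=1$ and $A_{2}=-1$. Under $P_{\pm}$, let $Y$ be independent of $X$ with mean $\pm\delta$, where $\delta=\rho/(4\sqrt n)$. By Pinsker's inequality, the total variation distance between the two laws of $D$ is at most $\sqrt{2n\delta^{2}}\leq1/2$. The average of $R(A,P_{+})$ and $R(A,P_{-})$ is then at least $\delta/4$ for every $A$.

For $\gamma>0$, put
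\[
\epsilon=\frac{C_{1}^{2}(\log n)^{5}}{n\gamma^{2}}.
\]
If $\epsilon>1/4$, then $\gamma/(\log n)^{4}\leq n^{-1/2}$, and the preceding bound suffices. Otherwise take $m=\lceil2an/(1-\epsilon)\rceil$. Since $\gamma\leq n^{-1/3}$, we have $\epsilon\geq C_{1}^{2}n^{-1/3}(\log n)^{5}$, and (\ref{eq:window}) holds. By Lemma \ref{lem:stab}, the candidates of Lemma \ref{lem:two} are $\gamma$-stable at every $P_{\theta}$. Hence
\[
\Delta_{n}(\gamma)\geq c\,(\epsilon n)^{-1/2}(\log n)^{-3/2}=\frac{c\,\gamma}{C_{1}(\log n)^{4}}.
\]
The larger of the two lower bounds is at least half of their sum.
\end{proof}

\subsection{Proof of Theorem \ref{th:bsc}}
\begin{proof}
Let $\Gamma$ be the maximum over deterministic $\delta_{1},\delta_{2}$ of the infimum over $\delta$ of the left side in the theorem. Put
\[
k=\lfloor N/2\rfloor,\qquad\eta=2p(1-p),\qquad p'=\frac{p^{2}}{1-\eta},\qquad a'=\frac{2(1-2p')^{2}}{\pi}.
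\]
Take $\epsilon=C((\log N)/N)^{1/3}$ with a sufficiently large $C$, and
\[
m=\Bigl\lceil\frac{2a'(1-\eta)k}{1-3\epsilon/2}\Bigr\rceil .
\]
Because $\sqrt k=o(\epsilon m)$, condition (\ref{eq:window}) holds with $a'$ in place of $a$ for every $n$ such that $|n-(1-\eta)k|\leq\sqrt k$.

Draw inputs $X_{1},\dots,X_{k}$ as in Section \ref{sec:mix}. For $\theta=(j,w)$, form a word by writing each symbol $\sgn(w^{\top}X_{i}^{(j)}w)$ twice, and append $1$ if $N$ is odd. For fixed inputs, $\pi_{S}$ induces a prior on words. Let $H(S)$ be its Bayes risk, which is attained by a deterministic denoiser. For disjoint sets $S_{1},S_{2}$ of equal size, taking their Bayes denoisers as candidates shows that
\[
H(S_{1}\cup S_{2})-\tfrac12\{H(S_{1})+H(S_{2})\}\leq\Gamma .
\]
Let $H_{l}$ be the average of $H(S)$ over the inputs when $|S|=2^{l}$. Averaging and summing the last inequality gives $H_{b}-H_{0}\leq b\Gamma$.

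The difference $H_{b}-H_{0}$ is the decrease in Bayes risk when $j$ is revealed. Call a pair erased if its two received symbols differ. Pairs are erased independently with probability $\eta$, independently of $\theta$ and the inputs, and an erased pair carries no information on $\theta$. The common symbol of any other pair is the clean symbol flipped with probability $p'$.

The erasure pattern is observed, so the decrease in Bayes risk is nonnegative for each pattern and each position. Consider a pattern with $n$ unerased pairs. Estimating an erased symbol is the problem of Section \ref{sec:mix} with $n$ examples and noise rate $p'$, except that the test label is clean. By (\ref{eq:bayes}), the decrease at this position is $(U_{0}-U_{b})/(2(1-2p'))$.

By Chebyshev's inequality, $|n-(1-\eta)k|\leq\sqrt k$ with probability at least $3/4$. On this event at least $cN$ positions are erased, and Lemma \ref{lem:gap} applies. Therefore
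\[
\Gamma\geq\frac{H_{b}-H_{0}}{b}\geq\frac{c}{b\sqrt{\epsilon m\log m}}\geq c\,N^{-1/3}(\log N)^{-5/3}.\qedhere
\]
\end{proof}

\section{Conclusion}

Under the zero-one loss with noisy labels, two learners trained on the whole sample cannot in general be combined at the hold-out rate $n^{-1/2}$, and neither can two denoisers. For stability $\gamma\leq n^{-1/3}$, the price is $n^{-1/2}+\gamma$ up to a logarithmic factor, and cross validation attains it. For unrestricted learners we have shown only that the price lies between $n^{-1/3}$, up to a logarithmic factor, and $n^{-1/4}$. We have not determined the exact exponent.

\section*{Appendix}

The variable $\xi$ in Lemma \ref{lem:adv} has the form $\xi=n^{-1/2}\sum_{i=1}^{n}\zeta_{i}|g_{i}|$. Here the $g_{i}$ are standard Gaussian, the $\zeta_{i}$ are signs of mean $\rho$, and all these variables are independent.

\begin{lemma}\label{lem:xi}
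The variable $\xi$ has mean $\sqrt{an}$ and a density bounded by $\sqrt n$. For every $r>0$,
\[
\Pr(|\xi-\sqrt{an}|>r)\leq2e^{-r^{2}/8}.
\]
\end{lemma}
\begin{proof}
The variable $\omega_{i}=\zeta_{i}|g_{i}|$ has mean $\rho\sqrt{2/\pi}=\sqrt a$. Its density is at most $2/\sqrt{2\pi}<1$. Convolution does not increase the supremum of a density, which proves the density bound. By Jensen's inequality, symmetry of $\omega_{1}-\omega_{2}$, and convexity of $\cosh$,
\[
E[e^{\lambda(\omega_{1}-\sqrt a)}]\leq E[\cosh(\lambda(\omega_{1}-\omega_{2}))]\leq E[\cosh(2\lambda g_{1})]=e^{2\lambda^{2}}.
\]
Hence $E[e^{\lambda(\xi-\sqrt{an})}]\leq e^{2\lambda^{2}}$. Markov's inequality with $\lambda=\pm r/4$ gives the tail bound.
\end{proof}

\end{document}
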